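# Instance-Dependent Positive and Unlabeled Learning without a Model of the Labeling Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**—In instance-dependent Positive and Unlabeled (PU) learning, the data reveal only the product of the class posterior and the labeling probability. The labeling probability is therefore usually restricted to a model. We show that it can be left arbitrary, because a single labeling mechanism can conceal only a few logistic classifiers. Suppose the $d$-dimensional features are Gaussian, or follow a known sub-Gaussian law with a Gaussian noise component. For every measurable mechanism that is informative on average, all classifiers whose slopes lie outside $\varepsilon^{-2-o(1)}$ balls of any fixed radius are recovered to accuracy $\varepsilon$, within a list of constant size, from $d\varepsilon^{-2-o(1)}$ examples. This is nearly the sample size of fully supervised logistic regression. The number of balls does not depend on $d$, and its exponent $2$ is optimal. With polynomially many additional examples, recovery takes polynomial time. The result also covers two-sided instance-dependent label noise. For an unknown feature law it holds for all but an exponentially small fraction of classifiers. For PU data with labeling probability bounded away from zero, the list reduces to one classifier.

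**Index Terms**—Instance-Dependent PU Learning, Labeling Bias, Label Noise, Identifiability, Large Sieve, Sample Complexity.

## 1 Introduction

PU learning seeks a classifier for a label $y\in\{0,1\}$ from pairs $(x,s)$. Here $x\in\mathbb R^d$ is the feature vector, and $s=1$ marks the positive examples that an annotator chose to label. With $h(x)=P(y=1|x)$ and $\eta(x)=P(s=1|y=1,x)$, the data obey
$$P(s=1|x)=\eta(x)h(x).$$
The classical setting takes $\eta$ to be constant [2]. Real annotators prefer some examples to others, and then $\eta$ depends on $x$.

The Labeling Bias Estimation (LBE) method of Gong *et al.* [1] fits a logistic function or a network to each factor. Its generalization bounds concern $s$. They carry over to $y$ only if $\eta$ has been estimated accurately, and the authors leave identifiability open. Later work proved identifiability when $\eta$ is itself logistic [4], [5]. However, the labeling mechanism is usually the part of the problem that we understand least. The underlying question is whether $h$ can be learned when $\eta$ follows no model at all.

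This is impossible for some pairs $(h,\eta)$, since a small change in $h$ can be absorbed into $\eta$. But the compensating change in $\eta$ is specific to that $h$. We therefore ask how many classifiers one mechanism can conceal.

We prove that, at accuracy $\varepsilon$, the answer is $\varepsilon^{-2+o(1)}$ well-separated logistic classifiers, however large the dimension. There are exponentially many well-separated classifiers in dimension $d$. One estimator recovers all those away from the concealed ones, at nearly the supervised rate (Theorem 8), and no estimator can lower the exponent (Theorem 10). The mechanism may be discontinuous, depend on every coordinate, and vanish on most of the space. It may also mark negative examples as positive.

We call the method the "Pole Cancellation Estimator" (PCE). The implementation PCE-S has sample size linear in $d$, and the implementation PCE-T runs in polynomial time.

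## 2 Related Work

One line of work specifies the labeling mechanism. Bekker *et al.* [3] let it depend on a subset of the attributes, and Kato *et al.* [8] require it to order the examples as the posterior does. The product of two logistic functions is identifiable up to exchanging the factors [4], [5], and its estimation is studied further in [6], [7]. A second line imposes parametric or additive structure on density ratios [9], [10].

For instance-dependent label noise, Menon *et al.* [11] and Cheng *et al.* [12] restrict the form or the pointwise size of the flip rates. Algorithms for adversarial label noise, such as [13], allow arbitrary corruption, but their guarantees deteriorate with its amount. Selection models in econometrics are commonly identified through an excluded covariate or through extreme covariate values, and the latter route does not generally give parametric rates [14]. To our knowledge, no published result recovers the posterior at a nearly parametric rate from a merely measurable mechanism.

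Several of our ingredients come from elsewhere. Janzing and Schölkopf [15] obtain identification from the generic position of a regression vector. The perturbation in Theorem 8(ii) follows smoothed analysis [16], and its treatment uses the near-Gaussianity of random projections [17]. Fefferman [18] used the poles of a sigmoid to identify neural networks. Lemma 2 is a large sieve argument [19]. Finding a subspace from the gradients of a regression polynomial follows [20].

## 3 The Proposed Method

This section gives the setting (Section 3.1), the test functions (Section 3.2), and the learning procedure (Section 3.3).

### 3.1 Problem Setting

Let $\eta_j(x)=P(s=1|y=j,x)$ and $\eta=\eta_1-\eta_0$. PU learning is the case $\eta_0=0$. Write $\tilde x=(1,x)$ and $\sigma(t)=1/(1+e^{-t})$. Fix $B\ge3$ and $\rho,\alpha,\tau\in(0,1]$, where $\tau$ is the radius of the exceptional balls. We assume the following.

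- **(A1)** $x=x_0+\rho g$, where $g\sim N(0,I_d)$ is independent of $x_0$, and $\mathbb E\exp((v^\top x_0)^2/B^2)\le2$ for all unit vectors $v$.
- **(A2)** $\eta_0,\eta_1:\mathbb R^d\to[0,1]$ are measurable, and $\mathbb E\,\eta(x)\ge\alpha$.
- **(A3)** $h(x)=\sigma(u)$, where $u=\theta^\top\tilde x$, $\theta=(a,w)$ and $\|\theta\|\le B$.

We call $w$ the slope, and write $w_b$ for the slope of a candidate $b\in\mathbb R^{d+1}$. The labels depend on $(x_0,g)$ only through $x$. The learner receives independent copies of $(x,s)$, for which
$$q(x):=P(s=1|x)=\eta_0+\eta\,\sigma(u).\tag{1}$$

If the law of $x_0$ is known, the learner draws $x_0$ from its conditional law given $x$ and sets $\bar x=(1,x,x_0)$. We count such a draw as one operation. Otherwise $\bar x=\tilde x$.

Constants $C,c>0$ depend only on $B,\rho,\alpha,\tau$ and on any displayed subscripts. The symbol $\Xi$ stands for a factor
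$$\Xi=\exp\big(C\sqrt{\log(1/\varepsilon)}\big)=\varepsilon^{-o(1)}.$$
All of these may change between occurrences. Since $\Xi$ absorbs constants, we may assume that $\varepsilon$ is below a sufficiently small constant.

### 3.2 Test Functions

A *polynomial* is a complex polynomial in $\bar x$, and $\|p\|_2^2=\mathbb E|p|^2$. Let $\mathcal T_k$ consist of the polynomials
$$Q(v_1^\top\bar x,\dots,v_k^\top\bar x,\|x\|^2/d),$$
where the $v_j$ are real, $\|v_j\|\le k$, and $Q$ has degree at most $k$ and coefficients of modulus at most $k$. For $p\in\mathcal T_k$, each fixed moment of $|p|$ and of $\|\nabla_xp\|$ is bounded independently of $d$. Also, for any $k'\ge2k$, we can write $p=\mathbf c^\top\bar x^{\otimes k'}$ with $\|\mathbf c\|\le C_k$.

PCE uses the moments
$$\mathcal M(b,\xi,p)=\mathbb E\big[s(1+e^{-b^\top\tilde x})e^{i\xi^\top x}p\big].\tag{2}$$
With the constants $c_0$ and $k$ supplied by Lemmas 3 and 4, put
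$$\omega(\delta)=\sqrt{(2/c_0)\log(1/\delta)},\qquad\Omega=4\omega(\varepsilon),\qquad\beta=\varepsilon e^{-4\pi\Omega}.\tag{3}$$
Note that $e^{C\Omega}\le\Xi$.

### 3.3 Parameter Learning

Suppose that $\|b-\theta\|\le\delta$, and let $\omega=\omega(\delta)$. Hats denote the sample estimates specified in Section 7.4. PCE-S updates $b$ to
$$b^+\in\mathop{\arg\min}_{\|b'-b\|\le\delta,\ \|b'\|\le B}\ \sup_{p\in\mathcal T_k}|\widehat{\mathcal M}(b',\omega w_b,p)|.\tag{4}$$

PCE-T linearizes this step. Let $\Phi=\bar x^{\otimes2k}$, $G=I+\mathbb E\Phi\Phi^\top$ and $Z=e^{i\omega w_b^\top x}\hat G^{-1/2}\Phi$. Define
$$\mathbf m=\mathbb E[s(1+e^{-b^\top\tilde x})Z],\qquad J=\mathbb E[se^{-b^\top\tilde x}Z\tilde x^\top].$$
After stacking real and imaginary parts, the update is
$$b^+=b+\hat J^\dagger\hat{\mathbf m},\tag{5}$$
followed by projection onto the ball of radius $B$. Here $\dagger$ denotes the pseudoinverse.

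> **Algorithm 1** An outline of PCE.
> 1. Compute a constant-size list of pilot estimates, one of which lies within a small constant $r_0$ of $\theta$ (Lemma 6).
> 2. For each pilot, apply (4) or (5) with $\delta=r_0,r_0/2,\dots$, as long as $\delta\ge\varepsilon$.
> 3. Return the resulting list.

## 4 Model Interpretation

We explain the method informally for PU data.

1) Propensity weighting divides $s$ by $\eta$. PCE divides it by a candidate posterior instead:
$$\mathbb E[s(1+e^{-b^\top\tilde x})|x]=\eta(x)+\eta(x)\sigma(-u)\big(e^{(\theta-b)^\top\tilde x}-1\big).$$
The second term has a pole at $u=i\pi$, which disappears when $b=\theta$.

2) At frequency $\omega w$, this pole contributes about $e^{-\pi\omega}\|b-\theta\|$. Unless $\eta$ is tuned to $w$, the first term contributes only about $e^{-c\omega^2}$. A frequency of order $\sqrt{\log(1/\varepsilon)}$ therefore removes the labeling bias and weakens the signal only by a factor $\Xi$.

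3) A bounded function can have correlation $\varepsilon$ with only $O(\varepsilon^{-2})$ nearly orthogonal waves. This limits the number of slopes to which $\eta$ can be tuned.

## 5 Theoretical Analyses

We first show that few classifiers are exceptional. We then prove that the others are recovered, and finally that the count is optimal.

### 5.1 Regular Classifiers

We use the following known facts.

**Proposition 1.** *([21], [22], [23])*

*(a) A polynomial $p(g)$ of degree at most $K$ in a standard Gaussian vector satisfies $\|p\|_4\le C_K\|p\|_2$ and $\mathbb E\|\nabla p\|^2\le K\|p\|_2^2$. The latter is an equality on the $K$-th Hermite chaos.*

*(b) $\mathrm{Var}\,H(g)\le\mathbb E\|\nabla H\|^2$. A real $L$-Lipschitz function of $g$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. On the unit sphere of $\mathbb R^d$, the bound is $2e^{-cdt^2/L^2}$.*

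*(c) For $L$-Lipschitz functions $H_i:\mathbb R^m\to\mathbb R$, any class of $\mathbb R^m$-valued functions $f$, and independent random signs,*
$$\mathbb E\sup_f\sum_ir_iH_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,j}r_{ij}f_j(x_i).$$

Let $\mathcal V_K$ be the space of polynomials in $g$ of degree at most $K$ whose coefficients are measurable functions of $x_0$. Given $F(x)$ with $|F|\le1$, call $\xi\in\mathbb R^d$ *$t$-heavy for $F$* if
$$|\mathbb E[Fe^{i\xi^\top x}H]|>t\|H\|_2$$
for some square-integrable $H=e^{v^\top x}p$ with $v\in\mathbb R^d$ and $p\in\mathcal V_K$.

**Lemma 2.** *(Few heavy frequencies) For $0<t\le1$, let $R(t)=(2/\rho)\sqrt{\log(C_K/t^2)}$, with $C_K$ sufficiently large. Every $R(t)$-separated set of $t$-heavy frequencies has at most $2/t^2$ elements.*

**Lemma 3.** *(Decay of the labeling bias) There is a constant $c_0>0$ with the following property. For each $K$ there is a set $\mathcal Z\subset\mathbb R^d$ of at most $\varepsilon^{-2}\Xi$ points, independent of $\theta$, such that $\mathrm{dist}(w,\mathcal Z)>\tau/10$ implies*
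$$\big|\mathbb E[Fe^{(v+i\lambda w')^\top x}p]\big|\le C_K(e^{-c_0\lambda^2}+\beta)\|p\|_2.\tag{6}$$
*This holds for all $F\in\{\eta_0,\eta\}$, $|\lambda|\le\Omega$, $\|v\|\le B$, $\|w'-w\|\le\tau/40$ and polynomials $p$ of degree at most $K$.*

We distinguish two cases.

- **Case (i).** The feature law is known, or it is Gaussian with unknown mean and covariance.
- **Case (ii).** The feature law is unknown and $d\ge C\log(1/\varepsilon)$. The slope is $w=w_0+\tau g'/\sqrt d$. The center $(a,w_0)$ is unknown and has norm at most $B-2$. The vector $g'\sim N(0,I_d)$ is drawn after the feature law, the mechanism and the center have been fixed.

**Lemma 4.** *(Persistence of the pole) There are constants $k,\omega_0$ and a subspace $W$ of dimension at most $C$, independent of $\theta$, with the following property. Suppose that (6) holds with $K=2k+1$. In Case (i), assume $\mathrm{dist}(w,W)\ge\tau/2$. In Case (ii), exclude an event of probability $e^{-cd}$. Then for every unit $\Delta\in\mathbb R^{d+1}$ there is $p\in\mathcal T_k$ such that*
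$$\big|\mathbb E[\eta\,\sigma(-u)e^{i\omega u}(\Delta^\top\tilde x)p]\big|\ge\tfrac\alpha8e^{-\pi\omega}\qquad(\omega_0\le\omega\le\Omega/4).\tag{7}$$

These lemmas are proved in Section 7. We call $\theta$ *regular* if $\|\theta\|\le B$, (6) holds with $K=2k+1$, and the conclusion of Lemma 4 holds.

### 5.2 Recovery of the Classifier

**Lemma 5.** *(Local identification) Let $\theta$ be regular and let $r_0$ be a sufficiently small constant. Let $\varepsilon\le\delta\le r_0$, $\|b-\theta\|\le\delta$, $\omega=\omega(\delta)$ and $\Psi=e^{i\omega w_b^\top x}$. Then, for all polynomials $p$ of degree at most $2k$ and all $\Delta\in\mathbb R^{d+1}$,*
$$|\mathbb E[s(1+e^{-u})\Psi p]|\le C(\delta^2+\beta)\|p\|_2,\tag{8}$$
$$\sup_{p\in\mathcal T_k}|\mathbb E[se^{-u}\Psi\,(\Delta^\top\tilde x)p]|\ge\tfrac\alpha{16}e^{-\pi\omega}\|\Delta\|.\tag{9}$$

*Proof.* By (1), $q(1+e^{-u})=\eta+\eta_0+\eta_0e^{-u}$. Applying (6) to each term gives (8), because $e^{-c_0\omega^2}=\delta^2$.

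For (9), take $\|\Delta\|=1$ and $p$ from (7), and use $qe^{-u}=\eta\sigma(-u)+\eta_0e^{-u}$. The second term contributes $O(\delta^2+\beta)$ by (6). Replacing $e^{i\omega w^\top x}$ by $\Psi$ costs $O(\omega\delta)$. Since $\beta\le\delta$ and $e^{-\pi\omega}=\exp(-C\sqrt{\log(1/\delta)})$, these errors total at most $\alpha e^{-\pi\omega}/16$ when $r_0$ is small. □

The next two lemmas are also proved in Section 7.

**Lemma 6.** *(Pilot estimates) Let $\theta$ be regular and let $r>0$ be any constant. One can compute a list of constant size that, with probability at least $0.97$, contains a vector within $r$ of $\theta$. This can be done with $d\varepsilon^{-2}\Xi$ examples, or with $Cd^C$ examples and operations. The constants depend on $r$.*

**Lemma 7.** *(Refinement) Let $\theta$ be regular and let $r_0$ be a sufficiently small constant. Started within $r_0$ of $\theta$, Step 2 of Algorithm 1 ends within $\varepsilon$ of $\theta$ with probability at least $0.97$. It needs $d\varepsilon^{-2}\Xi$ examples with update (4), and $(d\varepsilon^{-2}+d^C)\Xi$ examples with update (5).*

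We can now state the main result. We say that an estimator *recovers* $\theta$ if, with probability at least $0.9$, one of its outputs lies within $\varepsilon$ of $\theta$.

**Theorem 8.** *(Learning under an arbitrary labeling mechanism) Assume (A1)–(A3), and let $0<\varepsilon\le1/2$. PCE-S uses $n=d\varepsilon^{-2}\Xi$ examples. PCE-T uses $n=(d\varepsilon^{-2}+d^C)\Xi$ examples and $O(nd^C)$ arithmetic operations. Each returns at most $C$ vectors and satisfies the following.*

*(i) In Case (i), for every $d$, there are at most $\varepsilon^{-2}\Xi$ balls of radius $\tau$ such that every $\theta$ whose slope lies outside them is recovered. The balls are determined by the feature law, the mechanism and $\varepsilon$.*

*(ii) In Case (ii), $\theta$ is recovered for all $g'$ outside a set of probability $e^{-cd}$.*

*Proof.* By Lemmas 6 and 7, every regular $\theta$ is recovered. The operation count holds because (5) involves only averages and linear algebra in dimension $O(d^C)$.

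For (i), center the balls at the points of $\mathcal Z$ and at a $(\tau/2)$-net of $\{v\in W:\|v\|\le B\}$. The net has constant size. By Lemmas 3 and 4, every $\theta$ with slope outside these balls is regular.

For (ii), the density of $w$ is at most $(d/2\pi\tau^2)^{d/2}$, and a ball of radius $\tau/10$ has volume at most $(2\pi e/d)^{d/2}(\tau/10)^d$. Hence
$$P(\mathrm{dist}(w,\mathcal Z)\le\tau/10)\le|\mathcal Z|(\sqrt e/10)^d\le e^{-d}.$$
Lemmas 3 and 4 then give regularity. □

The guarantee concerns the true label. If $\|\hat\theta-\theta\|\le\varepsilon$, then $\mathbb E|\sigma(\hat\theta^\top\tilde x)-h(x)|\le C\varepsilon$, so the excess risk in predicting $y$ is $O(\varepsilon)$.

A list cannot be avoided in general. Any two of $N$ given logistic functions generate the same PU data whichever of them is the posterior. Hence one of them, used as the mechanism, defeats a single-output estimator on at least $(N-1)/2$ of the others, provided their parameters are more than $2\varepsilon$ apart. Mild extra information removes this ambiguity.

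**Theorem 9.** *(A single classifier) Theorem 8 holds with a single output under either of the following conditions.*

*(a) The data are PU data and $\eta(x)\ge\alpha$ for all $x$.*

*(b) The learner also receives a sufficiently large constant number of examples $(x,y)$. This number does not depend on $d$ or $\varepsilon$.*

The proof is in Section 7.6.

### 5.3 Optimality of the Number of Exceptions

**Theorem 10.** *(Lower bound) Fix any feature law and any slopes $w_1,\dots,w_N$, where*
$$N\le\frac1{288L^2\varepsilon^2\log(24n)}.$$
*Consider any estimator that returns at most $L$ vectors from $n$ examples. There are intercepts $|a_l|\le1$ and a single PU mechanism with $1/4\le\eta\le1$ such that at least $N/3$ of the classifiers $(a_l,w_l)$ are not recovered.*

*Proof.* Let $\delta=6L\varepsilon$, so that $N\delta^2\le1/(8\log(24n))$. Draw the $a_j$ independently and uniformly from $\{3\varepsilon m:m\in\mathbb Z,\ |m|\le2L\}$. Put
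$$X_j(x)=\log\frac{\sigma(w_j^\top x)}{\sigma(a_j+w_j^\top x)},$$
and let $\eta$ be $\frac12\exp(\sum_jX_j)$, clipped to $[1/4,1]$.

For fixed $x$, the $X_j$ are independent and $|X_j|\le\delta$. Since $a_j$ is symmetric and $|(\log\sigma)''|\le1/4$, we also have $|\mathbb EX_j|\le\delta^2/8$. Clipping at $x$ thus requires $|\sum_j(X_j-\mathbb EX_j)|>1/2$. By Hoeffding's inequality, this has probability at most $2e^{-1/(8N\delta^2)}\le1/(12n)$.

Let the classifier be $(a_l,w_l)$. Wherever there is no clipping, $q$ equals
$$\min\Big\{1,\ \tfrac12\sigma(w_l^\top x)\exp\Big(\sum_{j\ne l}X_j(x)\Big)\Big\},$$
which does not involve $a_l$. The sample can therefore be coupled, except with probability $1/12$, to a sample independent of $a_l$. Each output is within $\varepsilon$ of at most one possible intercept. The success probability, averaged over the intercepts, is thus at most $L/(4L+1)+1/12\le1/3$.

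Averaging also over $l$, some choice of intercepts has mean success probability at most $1/3$. For this choice, at least $N/3$ indices have success probability at most $1/2$. □

When $d\ge C\log(1/\varepsilon)$, the slopes can be chosen of norm $2$ and pairwise more than $2\tau$ apart. For $\alpha\le1/4$ and $\log n=\varepsilon^{-o(1)}$, every estimator with a constant-size list therefore needs $\varepsilon^{-2+o(1)}$ exceptional balls. This matches Theorem 8(i).

## 6 Conclusion

We have shown that a logistic posterior can be learned without modeling the labeling bias, apart from few exceptions.

- **Generality.** The mechanism only has to be informative on average.
- **Optimality.** One mechanism conceals $\varepsilon^{-2+o(1)}$ separated classifiers in the worst case.
- **Efficiency.** The sample size is nearly the supervised one, and a polynomial-time implementation exists.

There are also limits. The posterior must be logistic, and the features must have a Gaussian component. A mechanism built from the exact true score may place that score in an exceptional ball. The constants, including the exponent of $d$ in PCE-T, depend on $B,\rho,\alpha,\tau$ and may be very large, so we make no claim about practical performance. We do not know whether $\Xi$ can be removed, or whether part (i) of Theorem 8 holds for every unknown feature law.

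## 7 Appendix

### 7.1 Proof of Lemma 2

Let $\zeta\sim N(0,1)$, let $Q$ be a polynomial in one variable of degree at most $K$, and let $v,\lambda\in\mathbb R$. Then
$$|\mathbb Ee^{(v+i\lambda)\zeta}Q(\zeta)|\le C_Ke^{-\lambda^2/4}\,\mathbb E|e^{v\zeta}Q(\zeta)|.\tag{10}$$
For $v=0$, this follows from $\mathbb Ee^{i\lambda\zeta}\mathrm{He}_j(\zeta)=(i\lambda)^je^{-\lambda^2/2}$ and the equivalence of norms in finite dimension. The general case follows by shifting $\zeta$ by $v$.

Let $\xi_1,\dots,\xi_N$ be $t$-heavy and $R(t)$-separated. Choose witnesses $f_j=e^{i\xi_j^\top x}H_j$ with $\|f_j\|_2=1$ and $\mathbb EFf_j>t$. For $j\ne l$, condition on everything except the component of $g$ along $\xi_j-\xi_l$. Then (10), with degree $2K$, gives $|\mathbb Ef_j\bar f_l|\le t^2/2$. Therefore
$$N^2t^2\le\Big\|\sum_jf_j\Big\|_2^2\le N+N^2t^2/2,$$
and so $N\le2/t^2$. □

### 7.2 Proof of Lemma 3

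Define $c_1$ by $(2/\rho)\sqrt{2c_1}=\tau/40$. For integers $1\le j\le\Omega$, let $t_j=\max\{e^{-c_1j^2},\beta e^{-\Omega}\}$. Then $R(t_j)\le j\tau/40+C_K$.

For each $j$ and each $F$, take a maximal $R(t_j)$-separated set of $t_j$-heavy frequencies, divide its elements by $j$, and put them in $\mathcal Z$. By Lemma 2,
$$|\mathcal Z|\le4\Omega e^{2\Omega}\beta^{-2}\le\varepsilon^{-2}\Xi.$$

By conjugation we may assume $\lambda\ge0$. For $\lambda\le C_K$, (6) follows from the Cauchy–Schwarz inequality. Otherwise let $j=\lfloor\lambda\rfloor$. If $\lambda w'$ were $t_j$-heavy, we would have
$$\mathrm{dist}(w,\mathcal Z)\le\tau/40+(R(t_j)+B+1)/j\le\tau/10.$$
So $\lambda w'$ is not $t_j$-heavy.

Split the expectation according to the event $\mathcal A=\{|v^\top x_0|\le\lambda\}$. We have $p1_{\mathcal A}\in\mathcal V_K$. Conditionally on $x_0$, the Cauchy–Schwarz inequality and Proposition 1(a) give $\|e^{v^\top x}p1_{\mathcal A}\|_2\le C_Ke^\lambda\|p\|_2$. Hence $\mathcal A$ contributes at most $C_Ke^\lambda t_j\|p\|_2$. Its complement contributes at most
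$$\|e^{v^\top x}1_{\mathcal A^c}\|_2\|p\|_2\le Ce^{-c_2\lambda^2}\|p\|_2,$$
where $c_2$ does not depend on $K$. This proves (6) with $c_0=\min\{c_1/2,c_2\}$. □

### 7.3 Proof of Lemma 4

For Gaussian features we carry out the proof in whitened coordinates, where $x_0=0$ and $\rho=1$. The change of coordinates and its inverse have bounded coefficients, and the polynomial built in Case (i) involves only affine forms. Hence the conclusion transfers back after adjusting the constants. We may thus assume in Case (i) that $g$ is a linear function of $\bar x$ with bounded norm.

**Step 1: a direction that the mechanism almost ignores.** Conditionally on $x_0$, decompose $\eta=\sum_j\eta^{(j)}$ into Hermite chaoses in $g$. Set
$$A=\sum_{j\ge1}j^{-1}\,\mathbb E\big[\nabla_g\eta^{(j)}(\nabla_g\eta^{(j)})^\top\big].$$
Then $A\succeq0$, and $\mathrm{tr}A\le1$ by Proposition 1(a).

For a unit vector $z$, let $\mathbb E_z$ average over $\zeta=z^\top g$ only. This operation preserves each chaos. The Poincaré inequality in $\zeta$, followed by the Cauchy–Schwarz inequality, gives
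$$|\mathbb E[(\eta-\mathbb E_z\eta)H]|\le\sum_{j\ge1}\|z^\top\nabla_g\eta^{(j)}\|_2\|H^{(j)}\|_2\le\big(z^\top Az\cdot\mathbb E\|\nabla_gH\|^2\big)^{1/2}.\tag{11}$$

Let $\gamma>0$ be a constant chosen in Step 4. Let $W$ be spanned by the eigenvectors of $A$ with eigenvalue above $\gamma$, so that $\dim W\le1/\gamma$. We choose $z$ such that
$$z^\top Az\le\gamma,\qquad\varsigma:=\rho\,w^\top z\ge\rho\tau/2.\tag{12}$$

In Case (i), take the normalized projection of $w$ on $W^\perp$. Put $u_0=u-\varsigma\zeta$ and $V=\varsigma^2$.

In Case (ii), take the normalized projection of $g'$ on $w_0^\perp$. Put $u_0=a+w_0^\top x$ and $V=\tau^2\|x\|^2/d$. The function $\|A^{1/2}z\|$ is $1$-Lipschitz and has mean at most $(d-1)^{-1/2}$. By Proposition 1(b), both (12) and $\|\theta\|\le B$ hold outside an event of probability $e^{-cd}$.

In both cases, $u_0$ is a linear form in $\bar x$ of bounded norm that does not depend on $\zeta$.

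**Step 2: construction of $p$.** We need an approximation fact. Let $U:\mathbb R^2\to\mathbb C$ be continuous with at most linear growth. Let $Y$ range over a family of random vectors with $\mathbb Ee^{c\|Y\|}\le C$ and $\sup_YP(|U(Y)|\le t)\to0$ as $t\to0$. Then a single polynomial $Q$ makes $\|U(Y)Q(Y)-1\|_2$ as small as we wish throughout the family.

Indeed, the bounded continuous function $H=\bar U/(|U|^2+t)$ has this property for small $t$. The functions $Q(y)e^{-c\|y\|/4}$ are dense in $C_0(\mathbb R^2)$. To see this, suppose a finite measure $\nu$ annihilates them. The Fourier transform of $e^{-c\|y\|/4}\nu$ is then real analytic and vanishes to all orders at zero, so $\nu=0$. Thus we can achieve $|Q-H|\le t'e^{c\|y\|/4}$ for any $t'>0$, which proves the fact.

Apply it first to $Y=(u_0,V)$ and
$$U=\int_{\mathbb R}e^{\pi\lambda+i\lambda u_0-V_+\lambda^2/2}\,d\lambda=\sqrt{2\pi/V_+}\;e^{(\pi+iu_0)^2/(2V_+)},$$
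where $V_+=\max\{V,\rho^2\tau^2/4\}$. This function is bounded, continuous and nowhere zero. We obtain a polynomial $\phi$ in $(u_0,V)$ with $\|U\phi-1\|_2\le\alpha/4$. By (A2),
$$|\mathbb E[\eta U\phi]|\ge3\alpha/4.\tag{13}$$

Next let $\ell=\Delta^\top\tilde x$ and $\kappa=w_\Delta^\top z/w^\top z$, so that $|\kappa|\le2/\tau$. The form
$$\ell^*=\ell-\kappa(u-i\pi)$$
does not depend on $\zeta$. For every unit $v\in\mathbb R^{d+1}$ we have
$$P(|v^\top\tilde x|\le t)\le C\sqrt t.\tag{14}$$
When $\|w_v\|\ge\sqrt t$ this follows from the Gaussian component of $x$, and otherwise from Chebyshev's inequality. Now either $|\kappa|\ge1/(2B)$, so that $|\mathrm{Im}\,\ell^*|\ge\pi/(2B)$, or $\|\Delta-\kappa\theta\|\ge1/2$. In both situations $P(|\ell^*|\le t)\le C\sqrt t$.

Let $C_*=\int_{\mathbb R}e^{\pi\lambda-\rho^2\tau^2\lambda^2/8}d\lambda$. The approximation fact gives a polynomial $\psi$ in $(\mathrm{Re}\,\ell^*,\mathrm{Im}\,\ell^*)$ with
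$$C_*\,\mathbb E|(\ell^*\psi-1)\phi|\le\alpha/4.\tag{15}$$
Set $p=\psi\phi$. It belongs to $\mathcal T_k$ for a constant $k$ that does not depend on $\gamma$ or $\Delta$. This fixes $k$ and $K=2k+1$.

**Step 3: the contribution of the pole.** Let $P$ be a polynomial of degree at most $K$ with $\|P\|_2\le C$. Define
$$f_P(\lambda)=\mathbb E[\eta e^{i\lambda u}P],\qquad\mathcal R(P)=\int_{-\Omega}^{\Omega}e^{\pi\lambda}f_P(\lambda)\,d\lambda.$$
The function $f_P$ is bounded and Lipschitz on $\mathbb R$. By (3) and (6),
$$|f_P(\lambda)|\le Ce^{-4\pi|\lambda|}\qquad(|\lambda|\le\Omega).\tag{16}$$
The classical identity $\sigma(-u)=\frac12-\int_0^\infty\frac{\sin\nu u}{\sinh\pi\nu}d\nu$ yields
$$\mathbb E[\eta\sigma(-u)e^{i\omega u}P]=\frac{f_P(\omega)}2+\int_0^\infty\frac{f_P(\omega-\nu)-f_P(\omega+\nu)}{2i\sinh\pi\nu}\,d\nu.$$

Let $1\le\omega\le\Omega/4$. For $\nu\le1$, the numerator is $O(\min\{\nu,e^{-4\pi\omega}\})$. This range and the first term therefore contribute $O(e^{-3\pi\omega})$. For $\nu\ge1$, the term $f_P(\omega+\nu)$ contributes $O(e^{-4\pi\omega}+e^{-\pi(\Omega-\omega)})=O(e^{-3\pi\omega})$. In the remaining term, substitute $\lambda=\omega-\nu$ and use $1/(2\sinh\pi\nu)=e^{-\pi\nu}+O(e^{-3\pi\nu})$. With (16), we obtain
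$$\mathbb E[\eta\sigma(-u)e^{i\omega u}P]=-ie^{-\pi\omega}\mathcal R(P)+O(e^{-3\pi\omega}).\tag{17}$$
Since $f_{up}=-if_p'$, we also have
$$\mathcal R((u-i\pi)p)=-i\big[e^{\pi\lambda}f_p(\lambda)\big]_{-\Omega}^{\Omega}=O(e^{-3\pi\Omega}).\tag{18}$$

**Step 4: a lower bound for $\mathcal R(\ell p)$.** In this step, $o(1)$ denotes a term that can be made smaller than any prescribed constant. We achieve this by choosing first a large constant $\Lambda$, then a small $\gamma$, and then $\varepsilon$ small. In Case (ii) we also take $d$ large. By (16), restricting the integral in $\mathcal R$ to $[-\Lambda,\Lambda]$ changes it by $o(1)$.

Let $P$ be $\phi$ or $(\ell^*\psi-1)\phi$. It depends on $\zeta$ only through $V$. Thus $\|P-\mathbb E_zP\|_2$ is zero in Case (i), and is $O(1/d)$ in Case (ii) by the Poincaré inequality. Replace $\eta$ by $\mathbb E_z\eta$ using (11), replace $P$ by $\mathbb E_zP$, and integrate out $\zeta$. For $|\lambda|\le\Lambda$, this gives
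$$f_P(\lambda)=e^{-\varsigma^2\lambda^2/2}\,\mathbb E\big[\eta e^{i\lambda(u-\varsigma\zeta)}\mathbb E_zP\big]+O\big(\Lambda\sqrt\gamma+\|P-\mathbb E_zP\|_2\big).\tag{19}$$
By (12), (15) and (19),
$$|\mathcal R((\ell^*\psi-1)\phi)|\le\alpha/4+o(1).\tag{20}$$

We claim also that
$$\mathcal R(\phi)=\mathbb E[\eta U\phi]+o(1).\tag{21}$$
In Case (i), this follows by integrating (19).

In Case (ii), neither $\eta$ nor $\phi$ depends on $g'$, and $u\sim N(u_0,V)$ for each fixed $x$. Hence
$$\mathbb E_{g'}f_\phi(\lambda)=\mathbb E[\eta\phi\,e^{i\lambda u_0-V\lambda^2/2}].$$
The volume bound in the proof of Theorem 8, applied to $x$ given $x_0$, shows that $P(V\ne V_+)\le(\sqrt e/2)^d$. So $\int_{-\Lambda}^\Lambda e^{\pi\lambda}f_\phi(\lambda)d\lambda$ has mean $\mathbb E[\eta U\phi]+o(1)$. Moreover,
$$\|\nabla_{g'}f_\phi(\lambda)\|=|\lambda|\tau d^{-1/2}\big\|\mathbb E[\eta\phi e^{i\lambda u}x]\big\|\le C|\lambda|d^{-1/2}.$$
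Proposition 1(b) now gives (21) outside an event of probability $e^{-cd}$. This event does not depend on $\Delta$.

Finally,
$$\ell p=\phi+(\ell^*\psi-1)\phi+\kappa(u-i\pi)p.$$
By (13), (18), (20) and (21), $|\mathcal R(\ell p)|\ge\alpha/2-o(1)\ge\alpha/4$. Applying (17) to $P=\ell p$ proves (7) for a sufficiently large $\omega_0$. □

### 7.4 Proof of Lemma 7

**Estimating the moments.** We first show that $d\varepsilon^{-2}\Xi$ examples give, with probability at least $0.97$,
$$|\widehat{\mathcal M}(b,\xi,p)-\mathcal M(b,\xi,p)|\le\beta\quad\text{for all }\|b\|\le B,\ \|\xi\|\le B\Omega,\ p\in\mathcal T_k.\tag{22}$$

Let $T=C\Omega$. In (2), clip $b^\top\tilde x$ and the linear forms in $p$ to $[-T,T]$, and clip $\|x\|^2/d$ to $[0,T^2]$. The linear forms are sub-Gaussian and $\|x\|^2/d$ is sub-exponential, so the expectation changes by at most $\beta/2$. Let $\widehat{\mathcal M}$ be the sample mean of the clipped expression.

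This expression is a combination, with bounded coefficients, of a constant number of fixed functions. Each is $\Xi$-Lipschitz in $k+2$ linear forms of norm at most $C\Omega$. By symmetrization and Proposition 1(c), the expected uniform deviation is at most $\Xi\sqrt{d/n}$. Markov's inequality gives (22).

**Update (4).** The vector $\theta$ is feasible in (4). By (8) and (22),
$$\sup_{p\in\mathcal T_k}|\mathcal M(b^+,\omega w_b,p)|\le C(\delta^2+\beta).$$
With $\Delta=b^+-\theta$, which has norm at most $2\delta$, Taylor's theorem gives
$$\mathcal M(b^+,\omega w_b,p)-\mathcal M(\theta,\omega w_b,p)=-\mathbb E[se^{-u}\Psi(\Delta^\top\tilde x)p]+O(\delta^2).$$
By (8) and (9), $\|b^+-\theta\|\le Ce^{\pi\omega}(\delta^2+\beta)$. This is at most $\delta/2$, because $\delta\le r_0$ is small and $e^{\pi\omega}\beta\le\delta e^{-3\pi\Omega}$. Iteration proves the claim.

**Update (5).** There are $O(\log(1/\varepsilon))$ rounds. In each round, use three fresh batches to form $\hat G$, $\hat J$ and $\hat{\mathbf m}$ from sample means. By Chebyshev's inequality, $d^C\Xi$ examples ensure, with probability at least $0.99$, that in all rounds
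$$G/2\preceq\hat G\preceq2G,\qquad\|\hat J-J\|\le e^{-\pi\Omega}.$$

For each unit vector $v$, the polynomial $v^\top\hat G^{-1/2}\Phi$ then has $L^2$ norm at most $\sqrt2$. Each $p\in\mathcal T_k$ has this form with $\|v\|\le C$. Thus (8), (9) and Taylor's theorem give
$$\|\mathbf m-J(\theta-b)\|\le C(\delta^2+\beta),\qquad\|J\Delta\|\ge ce^{-\pi\omega}\|\Delta\|\quad(\Delta\in\mathbb R^{d+1}).$$
In particular, $\hat J$ has full column rank and $\|\hat J^\dagger\|\le Ce^{\pi\omega}$. Let $\Pi$ project onto its column space. Then
$$\|b^+-\theta\|\le Ce^{\pi\omega}\big(\delta^2+\beta+\delta e^{-\pi\Omega}+\|\Pi(\hat{\mathbf m}-\mathbf m)\|\big).$$

Form $\hat{\mathbf m}$ with $b^\top\tilde x$ clipped to $[-T,T]$. Its bias is at most $\beta$, and each summand has variance at most $Ce^{2T}\le\Xi$ in every direction. The projection $\Pi$ has rank $d+1$ and is independent of this batch. Hence $d\varepsilon^{-2}\Xi$ examples give $\|\Pi(\hat{\mathbf m}-\mathbf m)\|\le2\beta$ in all rounds, with probability at least $0.99$. Again $\|b^+-\theta\|\le\delta/2$. □

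### 7.5 Proof of Lemma 6

It suffices to find a list of slopes with accuracy $r/2$ and to combine it with a grid of intercepts.

Let $\omega$ be a large constant. Take $p$ from (7) with $\Delta^\top\tilde x=1$. Since $q=\eta_0+\eta-\eta\sigma(-u)$, (6) and (7) give
$$|\mathbb E[se^{i\omega w^\top x}p]|\ge\tfrac\alpha{10}e^{-\pi\omega}.\tag{23}$$

**PCE-S.** Retain each $w'$ with $\|w'\|\le B$ and
$$\sup_{p'\in\mathcal T_k}|\widehat{\mathcal M}(0,\omega w',p')|\ge\tfrac\alpha{10}e^{-\pi\omega}.$$
On the event (22), $w$ is retained. Also, $\omega w'$ is $ce^{-\pi\omega}$-heavy for $q$ whenever $w'$ is retained. For large $\omega$ we have $R(ce^{-\pi\omega})/\omega\le r/2$. By Lemma 2, a maximal $(r/2)$-separated set of retained slopes has at most $Ce^{2\pi\omega}$ elements. Return this set, truncated to that size if necessary.

**PCE-T.** By the density argument in Step 2 of Section 7.3, $e^{i\omega w^\top x}p$ can be approximated in $L^2$, to any constant accuracy, by a polynomial $H=Q(w^\top x)p$. We can write $H=\mathbf c_H^\top\bar x^{\otimes k'}$, where $k'$ and $\|\mathbf c_H\|$ are bounded by constants.

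Let $P=\mathbf c^\top\bar x^{\otimes k'}$ minimize $\mathbb E(s-P)^2+t^2\|\mathbf c\|^2$ over real $\mathbf c$. The normal equations imply
$$\|P\|_2\le1,\qquad\big\|\mathbb E[(s-P)\bar x^{\otimes k'}]\big\|=t^2\|\mathbf c\|\le t.$$
For constant $t$, the empirical solution from $Cd^C$ examples satisfies both bounds up to a factor of $2$, with probability at least $0.99$. Let $P$ now denote that solution. If $H$ is accurate enough and $t$ is small enough, (23) gives
$$|\mathbb E[Pe^{i\omega w^\top x}p]|\ge\tfrac\alpha{20}e^{-\pi\omega}.$$

By Proposition 1(a), the matrix $\Gamma=\mathbb E[\nabla_xP\nabla_xP^\top]$ has trace at most $4k'/\rho^2$. Using $Cd^C$ fresh examples, estimate it in operator norm to a small constant accuracy $t'$, with probability at least $0.99$. Let $S$ be spanned by the eigenvectors of the estimate with eigenvalue above $2t'$. Then $\dim S\le\mathrm{tr}\,\Gamma/t'$, and $z^\top\Gamma z\le3t'$ for every unit $z\perp S$.

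For such $z$, the Poincaré inequality gives $\|P-\mathbb E_zP\|_2\le\sqrt{3t'}$. The function $(\mathbb E_zP)p$ has degree at most $2k$ in $z^\top g$. For small $t'$, (10) therefore gives
$$\tfrac\alpha{40}e^{-\pi\omega}\le\big|\mathbb E[(\mathbb E_zP)e^{i\omega w^\top x}p]\big|\le Ce^{-\rho^2\omega^2(w^\top z)^2/4},$$
where $C$ does not depend on $\omega$ or $k'$. Thus $\mathrm{dist}(w,S)\le C/\sqrt\omega\le r/4$. Return an $(r/4)$-net of the ball of radius $B$ in $S$. □

### 7.6 Proof of Theorem 9

Apply Lemma 6 with a small constant accuracy $r$, and let $b^\circ$ be a pilot within $r$ of $\theta$. After projection, all pilots have norm at most $B$. By Lemma 7, it suffices to select a pilot within $r_0$ of $\theta$ with probability at least $0.97$. Write $h_b=\sigma(b^\top\tilde x)$.

**Part (b).** By (14) and the tail bound in (A1), $\mathbb E(h_b-h)^2\ge c_{r_0}$ whenever $\|b-\theta\|\ge r_0$. On the other hand, $\mathbb E(h_{b^\circ}-h)^2\le Cr^2$. For small $r$, the pilot with the least empirical squared loss on the clean examples is suitable, by Hoeffding's inequality.

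**Part (a).** We first test the slope. Fix a constant $r_1>0$ and let $\mathcal A_{b,b'}=\{h_{b'}\le\alpha h_b/2\}$. We claim that $\|w_b-w_{b'}\|\ge r_1/2$ implies
$$\max\big\{\mathbb E[h_b1_{\mathcal A_{b,b'}}],\ \mathbb E[h_{b'}1_{\mathcal A_{b',b}}]\big\}\ge c_{r_1}.\tag{24}$$
Indeed, $\log h_b=\min\{0,w_b^\top x\}+O(1)$. One of the two unit vectors $v$ parallel to $w_b-w_{b'}$ satisfies
$$|\min\{0,w_b^\top v\}-\min\{0,w_{b'}^\top v\}|\ge r_1/4.$$
By (A1), the projection of $x$ onto the span of the two slopes lies within distance $1$ of $(C/r_1)v$ with probability bounded below in terms of $r_1$. On that event, both posteriors are bounded below and one is at most $\alpha/2$ times the other. This proves (24).

Let $t=\alpha c_{r_1}/10$. Accept a pilot $b$ if, on fresh examples,
$$\alpha\hat{\mathbb E}[h_b1_{\mathcal A}]-t\le\hat{\mathbb E}[s1_{\mathcal A}]\le\hat{\mathbb E}[h_b1_{\mathcal A}]+t$$
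for every set $\mathcal A$ formed from a pair of pilots. A constant number of examples makes all these averages accurate to $t/4$ with probability at least $0.99$. Since $\alpha h\le q\le h$, the pilot $b^\circ$ is accepted when $r$ is small. If $b$ and $b'$ are both accepted, then $\frac\alpha2\mathbb E[h_b1_{\mathcal A_{b,b'}}]\le3t$, and likewise with their roles exchanged. By (24), every accepted slope is within $r_1$ of $w$.

We next test the intercept. For a large constant $\omega$, let
$$D(b)=\sup_{p\in\mathcal T_k}|\mathcal M(b,\omega w_b,p)|$$
for PCE-S, and let $D(b)=\|\mathbf m\|$ for PCE-T. Let $b=(a_b,w_b)$ be accepted. Up to an $L^4$ error of $O(r_1)$, the factor $1+e^{-b^\top\tilde x}$ equals $(1+e^{-u})+(e^{a-a_b}-1)e^{-u}$. Thus (6) and (7) give
$$ce^{-\pi\omega}|a_b-a|-e_1\le D(b)\le C|a_b-a|+e_1,\qquad e_1=C(e^{-c_0\omega^2}+\beta+\omega r_1).$$

Estimate $D$ to accuracy $r_1$ as in Section 7.4, and select the accepted pilot with the least estimate. Comparison with $b^\circ$ gives $|a_b-a|\le Ce^{\pi\omega}(e_1+r)$. Choose $\omega$ large, and then $r_1$, $r$ and $\varepsilon$ small, in that order. The selected pilot is then within $r_0$ of $\theta$. □
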